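\documentclass[11pt]{article}
\usepackage[square,sort,numbers]{natbib}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\figref}[1]{Fig.~\ref{#1}}

\begin{document}
\title{Bandits meet Cache State:\\ Optimal Cache Partitioning from Hits and Misses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit models of cache allocation assume that the hit-rate of a thread depends only on its current share. In a real cache it depends on what the thread has kept, so experimenting with the shares destroys the hits that one wants to measure. We study allocation in an LRU cache of $M$ lines on an arbitrary trace of $n$ requests. The allocator sees only which thread made each request and whether it hit. We prove that the minimax regret against the best partition is $\widetilde\Theta(M^{1/3}n^{2/3})$, for any number of threads from two upwards. No statistical model, concavity or extra memory is needed. Against schedules with $P$ phases the rate is $\widetilde\Theta((PM)^{1/3}n^{2/3})$. Hardware that reports the depth of every hit does not improve these rates, whereas shadow tags reduce the regret against the best partition to $\widetilde\Theta(\sqrt{Mn})$.
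\end{abstract}

\section{Introduction}\label{sec:intro}
Picture a server on which a video decoder, a database and many small services share a cache. A resource manager watches hits and misses and decides how many lines each thread may hold. To learn whether the database would profit from more lines, it must evict the data of another thread, and then wait until the new lines fill up. Meanwhile a small service may wake up, issue a burst of requests and go back to sleep. The decoder may loop over a buffer that barely fits, and lose all its hits if a single line is taken away.

Glassner and Crammer \cite{GC} proposed to treat cache allocation as a bandit problem. They proved regret bounds for independent rewards with mean $\gamma_i m_i^{\beta}$, where $m_i$ is the share of thread $i$ and $\beta$ is known. Their experiments pose a harder task: recorded memory traces run through a cache simulator, and the benchmark is the best partition in hindsight. We ask what can be guaranteed for this task, on every trace.

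We determine the answer up to logarithmic factors. The hit-rate can be brought within $\widetilde O((M/n)^{1/3})$ of that of the best partition, and in general no closer. Thus accuracy $\epsilon$ takes about $M/\epsilon^3$ requests, however many threads there are and however they are interleaved.

The algorithm has three ingredients. First, shrinking a thread by one line per request samples its hit curve at all smaller sizes, for the price of one refill. Second, hits whose reuse spans a long time are few, so they can be learned from a partition that changes rarely. Third, bursts of the remaining hits are met by short random \emph{loans} of memory between threads. Bursts make the second-order term of mirror descent too large to bound on its own. We choose the lending probability so that the hits earned during loans cancel this term.

We review earlier work in \secref{sec:related} and define the problem in \secref{sec:setting}. The algorithms and their analysis are in \secref{sec:algs}, matching lower bounds are in \secref{sec:lower}, and \secref{sec:discussion} concludes.

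\section{Related work}\label{sec:related}
Lattimore et al.\ \cite{LCS} and Dagan and Crammer \cite{DC} studied allocation with linear rewards and an unknown cut-off. Later work treats concave rewards with gradient feedback \cite{FMP} and censored rewards \cite{Bachoc,Montanari}. As in \cite{GC}, these models are stochastic, and past allocations do not affect present rewards.

Bandits with switching costs capture part of that effect. With $k$ arms, $T$ steps and cost $\lambda$ per switch, batching gives regret $\widetilde O((\lambda k)^{1/3}T^{2/3})$ \cite{ADT}. Dekel et al.\ \cite{DDKP} proved that this is tight, and our main lower bound is a reduction from their theorem. Dong and Tan \cite{DT} extended the approach to combinatorial bandits. Already for two threads, batching gives only $(Mn)^{2/3}$, which is vacuous unless $n\gg M^2$. Our bound is useful once $n/M$ is polylogarithmic. Koren et al.\ \cite{KLM1,KLM2} obtained $T^{2/3}$ regret with movement costs on a line, which is a stateless analogue of the two-thread problem. For general metrics their bounds involve covering numbers, and for partitions these grow exponentially with the number of threads.

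In computer architecture, partitioning by hit curves goes back to Stone et al.\ \cite{STW}. Suh et al.\ \cite{Suh} measure the curves by counting hits at each depth. Qureshi and Patt \cite{QP} use shadow tags, which also reveal the depths of misses. Profiling by stepping through cache sizes is used in practice \cite{KPart}, and measured curves often have cliffs \cite{Talus}. Regret bounds for caching, such as \cite{BB,Paschos,EKS}, let the learner see the requested addresses. We know of no earlier bound for partitioning a cache with state from hit/miss feedback.

We use several known tools: mirror descent on marginals \cite{ABL}, dilated entropy \cite{Hoda}, importance weights for one-sided feedback \cite{Alon,Wen}, and tracking by projection \cite{HW}. Our algorithm for shadow tags applies the combiner of \cite{BB} (see also \cite{GVW}) along a binary tree of threads, a decomposition also used in \cite{FMP}.

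\section{Problem Setting}\label{sec:setting}
There are $N$ threads with disjoint address spaces, and an initially empty cache of $M$ lines. A \emph{trace} of $n$ requests is fixed in advance, and request $t$ is made by thread $i_t$. We assume $2\le N\le n$ and $1\le M\le n$. Let $t^-$ be the previous request to the same address. The \emph{depth} $d_t$ is the number of distinct addresses that thread $i_t$ requests in $[t^-,t]$, and $d_t=\infty$ if there is no $t^-$ \cite{Mattson}.

Between requests the allocator gives each thread an integer \emph{cap}, and the caps must always sum to at most $M$. A thread loads every address that it requests, and evicts its least recently used (LRU) lines whenever it exceeds its cap. To \emph{flush} a thread is to set its cap to zero for an instant. A thread that holds $o$ lines thus holds its $o$ most recent addresses, and its request $t$ hits exactly when $d_t\le o$. After request $t$ the allocator observes only $i_t$ and the hit indicator $s_t\in\{0,1\}$.

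A \emph{partition} is a vector $\vec m$ of nonnegative integers with $\sum_i m_i\le M$. If it is used throughout, its number of hits in a time window $W$ is
\[
H_W(\vec m)=|\{t\in W: d_t\le m_{i_t}\}|~.
\]
The regret against schedules with $P$ phases is
\[
\mathcal R_P=\max_{W_1,\dots,W_P}\ \sum_{p=1}^P\max_{\vec m}H_{W_p}(\vec m)-\E\sum_{t=1}^n s_t~,
\]
where $W_1,\dots,W_P$ split $\{1,\dots,n\}$ into consecutive windows. In particular $\mathcal R_1$ is the regret against the best partition. Throughout, $L=\lceil\log_2 n\rceil+2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We need two elementary properties of LRU.

\begin{lemma}\label{lem:lru}
(i) If the cap of thread $i_t$ is at least $d_t$ at all times from $t^-$ to $t$, then $t$ is a hit.
(ii) For any thread and any moment, at most $k$ of its requests $t$ have $d_t\le k$ and \emph{cross} the moment, meaning that $t^-$ comes before it and $t$ after it.
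\end{lemma}
\begin{proof}
From $t^-$ to $t$ the address stays among the $d_t$ most recent addresses of its thread, which gives (i). Crossing requests are to distinct addresses, all among the $k$ most recent at that moment, which gives (ii).
\end{proof}

\section{Algorithms}\label{sec:algs}
We give two algorithms. The main one, Sweep-and-Lend, uses hit/miss feedback. The second is much simpler and uses shadow tags.

\paragraph{Sweeps.}
Let $I$ be an interval of $\ell$ consecutive positions in the request sequence of one thread. It is \emph{open} from just after the preceding request of that thread until just after its own last request. Define
\[
h_I(k)=|\{t\in I: t^-\in I,\ d_t\le k\}|~.
\]
To \emph{sweep $I$ from size $S$}, flush the thread when $I$ opens, give it cap $S$, and draw $\theta$ uniformly from $\{1,\dots,2\ell\}$. For $k=\min(S,\ell),\dots,1$, serve position $\theta-k$ of $I$ with cap $k$, if there is such a position. After this descent restore the cap to $S$. Let $y_I(k)=2\ell$ if the request at position $\theta-k$ exists and hits, and $y_I(k)=0$ otherwise. Set $y_I(0)=0$, and $y_I(k)=y_I(\ell)$ for $\ell<k\le S$.

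\begin{lemma}\label{lem:sweep}
$\E y_I(k)=h_I(k)$ for $0\le k\le S$.
\end{lemma}
\begin{proof}
Let $1\le k\le\min(S,\ell)$. Each position of $I$ equals $\theta-k$ with probability $1/(2\ell)$. From the flush up to that position the cap is at least $k$, and there it equals $k$. So the request hits exactly when it is counted by $h_I(k)$. For $k>\ell$ we have $h_I(k)=h_I(\ell)$.
\end{proof}

\paragraph{Rounds, stages and layers.}
The algorithm has one parameter, a power of two $q$ with $2\le q\le n$. Time is divided into \emph{rounds} of $B=qM$ requests. Fix a round, and number the requests of each thread within it. For $0\le a\le\log_2 n$ and $w=2^a$, the \emph{stage} $e=(i,a)$ consists of positions $w+1,\dots,2w$ of thread $i$. We consider only stages that open. All intervals close at the end of the round, and unfilled positions count as misses. Then
\begin{equation}\label{eq:stages}
\sum_e w_e\le 2B,\qquad\text{and at most } U_a=\lfloor B/2^a\rfloor \text{ stages of index $a$ open.}
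\end{equation}
Sizes are divided into \emph{layers} $C_j=\{S_{j-1}+1,\dots,S_j\}$ for $0\le j\le J=\lceil\log_2M\rceil$, where $S_j=\min(2^j,M)$ and $S_{-1}=0$.

Cut each stage into \emph{chunks} of length $\max(1,w/q)$. For each layer $j$ put $c=c_{ej}=\min(w,q2^j)$, and also cut the stage into \emph{$j$-blocks} of length $\max(c,w/q)$. Blocks are unions of chunks. For $k\in C_j$ we separate the hits with short and long reuse:
\[
f_e(k)=\sum_{\text{chunks }I}h_I(k),\qquad g_e(k)=\sum_{j\text{-blocks }I}h_I(k)-f_e(k),
\]
with $f_e(0)=g_e(0)=0$. There are at most $q$ chunks, so Lemma~\ref{lem:lru}(ii) gives $0\le g_e(k)\le c$.

Let $G(\vec m)=\sum_{e=(i,a)}(f_e(m_i)+g_e(m_i))$. This counts all hits of $\vec m$ in the round, except for first requests of threads and requests that cross the opening of their block. If $m_i\in C_j$, then $m_i$ times the number of $j$-blocks of $e$ is at most $m_i+w/q$. Hence by Lemma~\ref{lem:lru}(ii) and \eqref{eq:stages},
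\begin{equation}\label{eq:surrogate}
H_{\text{round}}(\vec m)\le G(\vec m)+(L+2)M~.
\end{equation}

Layer $j$ sees a size $k$ through the value $[k]_j$, defined as $\max(k,S_{j-1})$ if $k\le S_j$ and as $\infty$ otherwise. For such a value $v$ let $g_{ej}(v)=g_e(v)$ if $v\in C_j$, and $g_{ej}(v)=0$ otherwise. Let $u_{ej}(v)=f_e(S_j)-f_e(v)$ for finite $v$, and $u_{ej}(\infty)=0$. Thus $u_{ej}$ counts the short-reuse hits of layer $j$ that the thread is too small to get. Telescoping gives
\begin{equation}\label{eq:layers}
G(\vec m)=G_0+\sum_{e=(i,a)}\sum_j\,(g_{ej}-u_{ej})([m_i]_j),\qquad G_0=\sum_e f_e(M)~.
\end{equation}

\paragraph{Plans.}
A loan is cheap when its lenders can be chosen at random among many threads. We therefore learn the number of available lenders together with the partition. Once, at the start, give each thread an independent uniform \emph{color} in $\{0,\dots,J\}$. A \emph{plan} is a partition $\vec m$ with \emph{labels} $K_0\ge\dots\ge K_J\ge1$. The labels are powers of two that satisfy $K_j2^j\le 2M$ and the following condition:
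\begin{equation}\label{eq:plan}
\text{if $K_j\ge2$, then at least $2LK_j$ threads of color $j$ have $m_i>S_{j-1}$.}
\end{equation}
A distribution over plans has marginals $x_{ijK}(v)=\Pr[K_j=K,\ [m_i]_j=v]$. We drop the coordinates that vanish for all plans. Write $Q_{jK}=\Pr[K_j=K]$ and $\pi_{ijK}=x_{ijK}/Q_{jK}$. Let $\X$ be the polytope of marginal vectors that satisfy
\begin{equation}\label{eq:count}
\sum_i\sum_{v\ne S_{j-1}}x_{ijK}(v)\le 32L^2K\,Q_{jK}\qquad\text{for all } j,K.
\end{equation}

Every coordinate reaches $1/N$ somewhere on $\X$. To see this, take a plan on which it equals one. Make a thinned copy with the same labels, in which for each $j$ with $K_j\ge2$ exactly $2LK_j$ of the threads in \eqref{eq:plan} get size $S_{j-1}+1$, and all other threads get nothing. Since labels are nonincreasing, the copy has at most $2L^2K_j$ threads above $S_{j-1}$. So the mixture with weight $1/N$ on the plan and $1-1/N$ on the copy satisfies \eqref{eq:count}.

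Let $\bar x\in\X$ be the average of one such point per coordinate, and let $\X'=(1-\frac1n)\X+\frac1n\bar x$. There are polynomially many coordinates, so on $\X'$ all of them are at least $e^{-\lambda}$, where $1\le\lambda=O(L)$. Set $\eta=1/(4L^5qB)$ and
\[
D(x'\|x)=\frac1\eta\sum_j\Big(\KL(Q'_{j}\|Q_{j})+\sum_K\frac{Q'_{jK}}{K}\sum_i\KL(\pi'_{ijK}\|\pi_{ijK})\Big)~.
\]
This is the Bregman divergence of the convex function
\[
\frac1\eta\sum_{j,K}\Big(Q_{jK}\ln Q_{jK}+\frac1K\sum_{i,v}x_{ijK}(v)\ln\pi_{ijK}(v)\Big)~.
\]
So labels are learned at rate $\eta$, and sizes under label $K$ at rate $\eta K$.

\begin{lemma}\label{lem:plans}
(i) For each partition $\vec m$, with probability at least $1-1/n$ over the colors, $\vec m$ extends to a plan whose marginal vector is in $\X$.
(ii) $D(x'\|x)=O(L^4/\eta)$ for all $x,x'\in\X'$.
\end{lemma}
\begin{proof}
(i) Let $N_j=|\{i:m_i>S_{j-1}\}|$, and let $K_j$ be the largest power of two not exceeding $\max(1,N_j/(16L^2))$. These labels are nonincreasing and satisfy \eqref{eq:count}. They satisfy $K_j2^j\le2M$ because $N_j2^{j-1}\le M$ and $2^J\le 2M$. If $K_j\ge2$, the count in \eqref{eq:plan} is binomial with mean at least $16LK_j\ge32L$. It falls below half its mean with probability at most $e^{-4L}$. Take a union bound over $j$.

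(ii) We have $\KL(Q'_j\|Q_j)\le\lambda$. Since $\ln(1/p)\le2\lambda(1-p)$ on $[e^{-\lambda},1]$,
\[
\KL(\pi'_{ijK}\|\pi_{ijK})\le\lambda\big(1-\pi'_{ijK}(S_{j-1})\big)+2\lambda\big(1-\pi_{ijK}(S_{j-1})\big)~.
\]
By \eqref{eq:count} the sum over $i$ is at most $96\lambda L^2K$. Now sum over $K$ and $j$.
\end{proof}

\paragraph{Loans.}
Let $x\in\X'$ be the point held at the start of a round. An \emph{item} is a triple $\iota=(e,j,K)$ of a stage $e=(i,a)$, a layer and a label. It is \emph{live} if the drawn plan has $K_j=K$ and $m_i\le S_j$. For each item define
\begin{equation}\label{eq:rho}
F=\sum_{v\neq\infty}x_{ijK}(v),\qquad \rho=\frac{Kw}{qBF},\qquad \nu=\min\Big(1,\frac K{U_a}\Big)~,
\end{equation}
so that $F$ is the probability of being live. The item is \emph{idle} if $w\le q$ or $F<2/q$. Otherwise it is \emph{saturated} if $\rho\ge1$, and \emph{sampled} if $\rho<1$. Each round also has a \emph{mode}, which is either $0$ or a pair $(j,a)$. Let $\Lambda\le L^2$ be the number of modes. The algorithm is given in \figref{fig:alg}.

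\begin{figure}[t]
\textbf{Input:} $n,M,q$. Draw the colors and pick any $x\in\X'$. In each round:
\begin{itemize}
\item \textbf{Draw} a plan with marginals $x$ and, independently, a uniform mode. Thread $i$ has cap $m_i$ unless stated otherwise.
\item \textbf{Form slots}, $K_j$ of them for each $(j,a)$. If $K_j\ge2$, a slot is a pair of threads from \eqref{eq:plan}, and all these pairs are disjoint. If $K_j=1$, the slot is the whole cache. Draw a uniformly random maximum matching between the slots of $(j,a)$ and $\{1,\dots,U_a\}$. In layer $j$, the $p$-th stage of index $a$ to open gets the slot matched to $p$, if any.
\item \textbf{Select chunks.} A live saturated item selects all chunks of its stage. A live sampled item selects chunks only if the mode is $(j,a)$ and its stage has a slot in layer $j$. It then selects each chunk independently with probability $\rho/\nu$.
\item \textbf{Lend.} While a selected chunk is open, its thread borrows the slots of the selecting items, and sweeps the chunk from the largest $S_j$ among these items. The two threads of a borrowed pair have cap $0$, unless they are borrowing themselves. While the whole cache is borrowed, all other threads have cap $0$.
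\item \textbf{Test}, in mode $0$, each stage $e$ that has $m_i\in C_j$, $c_{ej}\ge w/q$ and no selected chunk. For each $j$-block toss a fair coin. On heads, sweep the block from $m_i$ and record $2y$. On tails, sweep from $m_i$ a uniformly random one of its $p$ chunks and record $-2py$. Let $z_e$ be the sum of the records. Lending overrides testing.
\item \textbf{Update} $x\leftarrow\arg\max_{x'\in\X'}\ \hat r\cdot x'-D(x'\|x)$, with $\hat r$ from \eqref{eq:rhat}.
\end{itemize}
\rule{\textwidth}{0.5pt}
\caption{The Sweep-and-Lend algorithm.}
\label{fig:alg}
\end{figure}

These rules are consistent. For a sampled item with $\nu<1$ we have $\rho/\nu\le1/(qF)<1$. A saturated item has $K\ge2B/w\ge2U_a$, so its stage always has a slot, and that slot is a pair. A pair of layer $j$ owns at least $S_j$ lines and serves only one stage, so the caps sum to at most $M$. The whole cache is borrowed only in a mode $(j,a)$ with $K_j=1$, and then by a single stage. In particular, the sweeps of a sampled item are never interrupted.

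\paragraph{Estimates.}
For a sampled item and finite $v$ let
\[
\hat u_\iota(v)=\frac{\Lambda}{F\rho}\sum_{I\text{ selected by }\iota}\big(y_I(S_j)-y_I(v)\big)~.
\]
In all other cases $\hat u_\iota(v)=0$. Call a stage \emph{quiet} if none of its chunks is selected and its thread lends nothing during the round. For any item and $k\in C_j$ let $\omega_k=\sum_{v=k}^{S_j}x_{ijK}(v)$. Call $k$ \emph{rare} if $\omega_k<w/(qc)$, and in that case set $\hat g_\iota(k)=c$. If $c<w/q$, then every $k$ is rare. For $k$ that is not rare set
\[
\hat g_\iota(k)=c-\frac{\Lambda}{\omega_k}\big(c-z_e(k)\big)\,\one\{\text{mode }0,\ K_j=K,\ k\le m_i\le S_j,\ e\text{ quiet}\}~.
\]
Outside $C_j$ set $\hat g_\iota=0$. Finally, summing over the stages of thread $i$,
\begin{equation}\label{eq:rhat}
\hat r_{ijK}=\sum_{e=(i,a)}\big(\hat g_{(e,j,K)}-\hat u_{(e,j,K)}\big)~.
\end{equation}

Each update is a convex program of polynomial size, which as usual we treat as solved exactly. Indeed, there are at most $2^{2J+2}\le16M^2$ label sequences. For each of them, the plans are the paths of a graph that visits the threads color by color, and remembers the lines used and the count \eqref{eq:plan} of the current color. Marginals are linear in a unit flow on the union of these graphs, and a plan is drawn by following the flow.

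\begin{Theorem}\label{thm:main}
For every trace, window $W$ and partition $\vec m$, the algorithm of \figref{fig:alg} satisfies
\[
\E\sum_{t\in W}s_t\ \ge\ H_W(\vec m)-O\big(L^3|W|/q+L^9q^2M\big)~.
\]
With $q$ tuned to $n,M$ and $P$, its regret is $\mathcal R_P=O\big(L^5(PM)^{1/3}n^{2/3}\big)$.
\end{Theorem}

The proof uses three lemmas about a single round, in which expectations are conditional on the colors and the past. For an item $\iota=(e,j,K)$ we write $g,u$ for $g_{ej},u_{ej}$, and $\av{\phi}=\sum_vx_{ijK}(v)\phi(v)$. There are at most $L$ layers and $L$ labels, so \eqref{eq:stages} and $K2^j\le2M$ give
\begin{equation}\label{eq:basic}
\sum_\iota w/q\le2L^2M,\qquad KS_j\le2M,\qquad Kc\le2B~.
\end{equation}
Since $x_{ijK}(k)=\omega_k-\omega_{k+1}$, and $\omega_k\ge1/q$ when $k$ is not rare, we also have
\begin{equation}\label{eq:harmonic}
\sum_{k\text{ rare}}x_{ijK}(k)\le\frac{w}{qc},\qquad\sum_{k\text{ not rare}}\frac{x_{ijK}(k)}{\omega_k}\le1+\ln q\le L~.
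\end{equation}
The quantity that will cancel is
\[
\Pi=\frac1\Lambda\sum_{\iota\text{ sampled}}\rho\,\av{u}~.
\]
It appears first as the profit from loans.

\begin{lemma}\label{lem:hits}
The expected number of hits in the round is at least
\[
G_0+\sum_\iota\av g-\sum_{\iota\text{ sampled}}\av u+\Pi-O(L^2M)~.
\]
\end{lemma}
\begin{proof}
Call a request $t$ of thread $i$ \emph{credited} in either of two disjoint cases:
\begin{itemize}
\item[(a)] $d_t\le m_i$, and $t^-,t$ lie in one $j$-block, where $m_i\in C_j$;
\item[(b)] $t^-,t$ lie in one selected chunk, swept from $S$, and $m_i<d_t\le S$.
\end{itemize}
There are $G(\vec m)$ requests of type (a), and by \eqref{eq:layers} their expected number is $G_0+\sum_\iota\av{g-u}$. An item of layer $j$ that selects $I$ accounts for $h_I(S_j)-h_I([m_i]_j)$ requests of type (b), and different layers account for different depths. Given the plan, a live item selects each chunk with probability $1$ if saturated and $\rho/\Lambda$ if sampled. So type (b) contributes at least $\sum_{\text{saturated}}\av u+\Pi$ in expectation. An idle item has $\av u\le2w/q$, because either $F<2/q$ or $f_e=0$. By \eqref{eq:basic}, it remains to show that $O(L^2M)$ credited requests miss in expectation. By Lemma~\ref{lem:lru}(i), each such miss is caused by a sweep or by lending.

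A sweep from $S$ spoils at most $3S$ credited requests. At most $S$ cross the flush, at most $S$ are made during the descent, and at most $S$ cross its end. Tests use one sweep per block, so as in \eqref{eq:surrogate} they spoil $O(LM)$ requests in total.

Now suppose that an item $(e,j,K)$ selects a chunk $I$, which is open during $\tau_I$ requests of the trace. We charge the sweep to the selecting item of the highest layer, so this item pays at most $3S_j\le6M/K$ for it. If $K\ge2$, the two lenders lose only requests of type (a), namely those made while $I$ is open and those that cross its closing. The number of the latter is at most the sum of their sizes. Given the plan and the selection, the slot is uniform among $K$ disjoint pairs, so the expected loss is at most $(\tau_I+M)/K$. If $K=1$, all other threads together lose at most $\tau_I+2M$ requests, because their own sizes and their borrowed sizes each sum to at most $M$.

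Summed over the $q$ chunks of $e$, these costs are at most $(B+8qM)/K=9B/K$. Each chunk is selected with probability at most $F\rho=Kw/(qB)$. So the item costs at most $9w/q$ in expectation, and \eqref{eq:basic} completes the proof.
\end{proof}

Next we show that the estimates are optimistic, but only slightly.

\begin{lemma}\label{lem:bias}
We have $\E\hat u_\iota=u$ for sampled items, and $\E\hat g_\iota\ge g$ for all items. Moreover $\sum_\iota\av{\E\hat g_\iota-g}=O(L^3M)$.
\end{lemma}
\begin{proof}
A sampled item selects each chunk with probability $F\rho/\Lambda$, so the first claim follows from Lemma~\ref{lem:sweep}.

In mode $0$, whether a stage is quiet is determined by the trace, the plan and the matchings. Condition on these, and let $e$ be a quiet tested stage with $k,m_i\in C_j$ and $k\le m_i$. Its $w/c$ records are independent and bounded by $4c$ in absolute value. By Lemma~\ref{lem:sweep},
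\begin{equation}\label{eq:z}
\E z_e(k)=g(k),\qquad \mathrm{Var}\,z_e(k)\le16cw,\qquad |z_e(k)|\le4w~.
\end{equation}
Therefore, if $k$ is not rare,
\[
\E\hat g_\iota(k)-g(k)=\frac{c-g(k)}{\omega_k}\,\Pr[K_j=K,\ k\le m_i\le S_j,\ e\text{ not quiet}\mid\text{mode }0]\ \ge 0~.
\]
If $k$ is rare, the difference lies in $[0,c]$. When $m_i\in C_j$ we have $c\le\min(w,2qm_i)$, so \eqref{eq:harmonic} gives
\[
\sum_\iota\av{\E\hat g_\iota-g}\le\sum_\iota\frac wq+L\,\E\Big[\sum_{e=(i,a)\text{ not quiet}}\min(w_e,2qm_i)\ \Big|\ \text{mode }0\Big]~.
\]
In mode $0$ only live saturated items select chunks. Such an item $(e,j,K)$ disturbs its own stage, which adds at most $2qS_j\le4B/K$ to the inner sum. It also disturbs the stages of its lenders, which by \eqref{eq:stages} add at most $2B/K$ on average over the slot. It is live with probability $F\le F\rho=Kw/(qB)$. So the expectation is at most $6\sum_\iota w/q=O(L^2M)$.
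\end{proof}

Let $\Psi$ be the maximum value in the update step. The quantity $\Pi$ now returns as the cost of learning.

\begin{lemma}\label{lem:stab}
$\E\Psi\le\E[\hat r\cdot x]+\Pi+O(L^3M)$.
\end{lemma}
\begin{proof}
\emph{Ranges.} For a sampled item let $\sigma_\iota\le q$ be the number of chunks it selects, and for other items let $\sigma_\iota=0$. From \eqref{eq:rho}, \eqref{eq:basic} and \eqref{eq:z},
\[
|\hat u_\iota|\le2\Lambda B\sigma_\iota/K,\qquad|\hat g_\iota|\le c+5\Lambda qc\le12\Lambda qB/K~.
\]
Hence $\eta K|\hat r_{ijK}|\le14\eta L^3qB\le1$, as $L\ge3$. Fix $(j,K)$, and put $A_{jK}=\sum_{i,v}\pi_{ijK}(v)|\hat r_{ijK}(v)|$ and $Y=\sum_eF_\iota\sigma_\iota$. By \eqref{eq:stages}, \eqref{eq:harmonic} and \eqref{eq:z},
\begin{equation}\label{eq:A}
A_{jK}\le2B+\frac{\one\{K_j=K\}}{Q_{jK}}\Big(\frac{2\Lambda BY}{K}+10\Lambda LB\,\one\{Q_{jK}\ge1/q\}\Big)~.
\end{equation}
At most $K$ stages contribute to $Y$, and $F\le Q_{jK}$. So $Y\le KqQ_{jK}$, and $2\eta A_{jK}\le28\eta L^3qB\le1$.

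Given the plan, a mode $(j,a)$ and the matchings, $Y$ is a sum of independent variables in $[0,1]$. Its mean is at most $\min(K,U_a)\,qF\rho/\nu=U_aKw/B\le K$, so its second moment is at most $2K^2$. In the other modes $Y=0$. Thus \eqref{eq:A} gives
\begin{equation}\label{eq:A2}
Q_{jK}\,\E A_{jK}^2=O(L^6B^2)~.
\end{equation}

\emph{Expansion.} Enlarge the maximum that defines $\Psi$ to arbitrary, unrelated distributions $Q'_j$ and $\pi'_{ijK}$. For a distribution $p$ and a vector $\phi$ with $|\beta\phi|\le1$,
\[
\max_{p'}\ \phi\cdot p'-\frac1\beta\KL(p'\|p)=\frac1\beta\ln\sum_vp(v)\exp(\beta\phi(v))\le\sum_vp(v)\big(\phi(v)+\beta\phi(v)^2\big)~.
\]
Apply this first to each $\pi'_{ijK}$, with $\beta=\eta K$. Summed over $i$, the right-hand sides have absolute value at most $2A_{jK}$. We may therefore apply it again to each $Q'_j$, with $\beta=\eta$. We obtain
\begin{equation}\label{eq:psi}
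\Psi\le\hat r\cdot x+\eta\sum_{i,j,K,v}K\,x_{ijK}(v)\,\hat r_{ijK}(v)^2+4\eta\sum_{j,K}Q_{jK}A_{jK}^2~.
\end{equation}
By \eqref{eq:A2} the last term has expectation $O(\eta L^8B^2)=O(L^3M)$.

\emph{Second moments.} With probability $F\nu/\Lambda$, a sampled item is live, has a slot, and meets its mode. It then selects and sweeps its $q$ chunks independently. So for finite $v$,
\[
\E\hat u_\iota(v)^2\le\frac{\Lambda^2}{F^2\rho^2}\cdot\frac{F\nu}{\Lambda}\Big(\frac{\rho^2}{\nu^2}u(v)^2+\frac{\rho}{\nu}\cdot\frac{4w^2}{q}\Big)\le\frac\Lambda F\Big(w\,u(v)+\frac{5wB}{K}\Big)~,
\]
where we used $u\le w$, $1/\nu\le1+B/(wK)$ and \eqref{eq:rho}. The finite values have total mass $F$, and hence
\[
K\av{\E\hat u_\iota^2}\le\Lambda qB\rho\av u+5\Lambda wB~.
\]
By \eqref{eq:z}, $\E\hat g_\iota(k)^2\le2c^2+34\Lambda cw/\omega_k$ when $k$ is not rare. With \eqref{eq:basic} and \eqref{eq:harmonic} this gives $K\av{\E\hat g_\iota^2}\le72\Lambda LwB$. The sum \eqref{eq:rhat} has at most $2L$ terms. By Cauchy--Schwarz, the middle term of \eqref{eq:psi} thus has expectation at most
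\[
2L\eta\Big(\Lambda^2qB\,\Pi+77\Lambda LB\sum_\iota w\Big)\le\Pi+O(LM)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on colors for which Lemma~\ref{lem:plans}(i) holds. The other colorings cost at most one hit in expectation. Let $x^{\vec m}\in\X$ be the marginal vector of the resulting plan, and let $x^*=(1-\frac1n)x^{\vec m}+\frac1n\bar x\in\X'$. Since $0\le G\le n$, \eqref{eq:surrogate}, \eqref{eq:layers} and the optimism in Lemma~\ref{lem:bias} give
\[
H_{\text{round}}(\vec m)\le G_0+\E[\hat r\cdot x^*]+O(LM)~.
\]
Let $x^+$ be the updated point. Its first-order optimality condition gives the standard inequality
\[
\hat r\cdot x^*\le\Psi+D(x^*\|x)-D(x^*\|x^+)~.
\]
By Lemmas~\ref{lem:stab} and~\ref{lem:bias}, and then Lemma~\ref{lem:hits},
\begin{align*}
G_0+\E\Psi&\le G_0+\sum_\iota\av g-\sum_{\iota\text{ sampled}}\av u+\Pi+O(L^3M)\\
&\le\E[\text{hits in the round}]+O(L^3M)~.
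\end{align*}
Sum over the at most $|W|/B$ complete rounds inside $W$. The divergences telescope to $O(L^4/\eta)=O(L^9q^2M)$ by Lemma~\ref{lem:plans}(ii). At most $2B$ requests of $W$ lie outside these rounds. This proves the first claim.

Summing over $P$ windows gives $\mathcal R_P=O(L^3n/q+L^9q^2PM)$. Take $q$ within a factor of two of $(n/(PM))^{1/3}/L^2$. If this number is below $2$, the claimed bound exceeds $n$ and is trivial.
\end{proof}

\paragraph{Shadow tags.}
Suppose now that $d_t$ is revealed after each request. Place the threads at the leaves of a binary tree of height $\Gamma=\lceil\log_2N\rceil$, and fix $0<\delta\le1/(3\Gamma)$. For each node $v$ and budget $b\le M$ we simulate a process $\mathcal A(v,b)$ that divides $b$ lines among the threads below $v$. Its \emph{cost} at step $t$ is the total increase of its caps after the request, plus one if $i_t$ is below $v$ and $d_t$ exceeds the cap of $i_t$.

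A leaf always uses cap $b$, and a process with $b=0$ uses only zero caps. Every other process has one expert for each split of $b$ between the two children. The loss of an expert is the expected cost of its two child processes, which can be computed from the observed depths. The process runs exponential weights with rate $\delta/b$. Using its own coins, it switches experts with probability equal to the total variation distance between consecutive distributions. The allocator follows $\mathcal A(\text{root},M)$.

\begin{Theorem}\label{thm:shadow}
With shadow tags and a suitable $\delta$, this allocator has $\mathcal R_1=O\big(\log N\sqrt{Mn\log(M+1)}\big)$ on every trace.
\end{Theorem}
\begin{proof}
A miss whose depth is within the cap fills a line that was allotted but empty. Such lines arise only initially or when caps increase. So the number of misses is at most $M$ plus the total cost of the root.

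Consider a process with distribution $p_t$ and losses $\ell_t$. Coordinatewise, $p_{t+1}\ge p_t(1-\delta\ell_t/b)$, so it switches with probability at most $(\delta/b)\,p_t\cdot\ell_t$. A switch costs at most $b$, so its expected cost is at most $(1+\delta)\,p_t\cdot\ell_t$. Only one child has a nonzero cost at each step, so by induction all losses are at most $(1+\delta)^\Gamma<2$. The usual bound for exponential weights now shows that the total expected cost is at most $(1+O(\delta))\big(\ell^*+b\ln(M+1)/\delta\big)$, where $\ell^*$ is the total loss of any expert.

Apply this down the tree, with the budgets of the best partition. These sum to at most $M$ on each level, so $\mathcal R_1=O(\delta\Gamma n+\Gamma M\ln(M+1)/\delta)$. Take $\delta=\sqrt{M\ln(M+1)/n}$. If this exceeds $1/(3\Gamma)$, the claim is trivial.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Both algorithms are optimal up to logarithmic factors, and two threads suffice to show it. We use the following result of Dekel et al.\ \cite[Theorem 2]{DDKP}. For $T\ge6$ there is a random sequence of losses $\ell_1,\dots,\ell_T:\{1,2\}\to[0,1]$ such that every player who chooses arms $X_\tau$ and observes only $\ell_\tau(X_\tau)$ has
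\begin{equation}\label{eq:ddkp}
\E\Big[\sum_\tau\ell_\tau(X_\tau)+Z-\min_i\sum_\tau\ell_\tau(i)\Big]\ge\frac{T^{2/3}}{100\log_2T}~.
\end{equation}
Here $Z$ is the number of switches, and the first action counts as one.

\begin{Theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all $N\ge2$ and $n\ge CPM$.
(i) Every allocator has $\mathcal R_P=\Omega\big((PM)^{1/3}n^{2/3}/\log n\big)$ on some trace, even if it observes the depth of every hit.
(ii) Every allocator with shadow tags has $\mathcal R_1=\Omega(\sqrt{Mn})$ on some trace.
\end{Theorem}
\begin{proof}
A \emph{step} is a request of thread 1 followed by a request of thread 2, and a \emph{frame} is $M$ steps. An \emph{epoch} is one frame of new addresses followed by $T$ further frames. Each request in these $T$ frames is either to a new address or to the $M$-th most recent address of its thread. So all depths are $\infty$ or $M$, and the depth of a hit carries no information.

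Call a request \emph{ready} if its thread holds all $M$ lines when it arrives. Only ready requests can hit. After a ready request, the next $M$ requests of the other thread are not ready. Hence at most one thread has ready requests in any frame.

(i) Use $P$ independent epochs with $T=\lfloor n/(2PM)\rfloor-1$, and pad the trace with new addresses. In each epoch draw losses as in \eqref{eq:ddkp}. In frame $\tau$, each request of thread $i$ independently has depth $M$ with probability $1-\ell_\tau(i)/3\ge2/3$.

Let $X_\tau$ be the thread with ready requests in frame $\tau$. If there is none, let $X_\tau=X_{\tau-1}$, starting from $X_0=1$. A bandit player can simulate the allocator and play these arms. Requests that are not ready miss whatever the losses are. So the player needs nothing until the first ready request of a frame, and from then on needs only $\ell_\tau(X_\tau)$. Earlier epochs serve as internal randomness.

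Let $\kappa$ be the number of switches from arm 2 to arm 1, so that $Z\le2\kappa+2$. Each such switch entails its own $M$ steps without a ready request. The expected number of hits in the epoch is therefore at most
\[
\E\Big[\sum_\tau M\Big(1-\frac{\ell_\tau(X_\tau)}3\Big)-\frac23M\kappa\Big]\le MT-\frac M3\,\E\Big[\sum_\tau\ell_\tau(X_\tau)+Z-2\Big]~.
\]
Giving the whole cache to the thread with the smaller total loss yields $MT-\frac M3\E\min_i\sum_\tau\ell_\tau(i)$ expected hits. By \eqref{eq:ddkp}, the average of $\mathcal R_P$ over the random trace is at least $\frac{PM}3\big(T^{2/3}/(100\log_2T)-2\big)$. This proves (i) for large enough $C$.

(ii) Use one epoch with $T=\lfloor n/(2M)\rfloor-1$, padded as before. In each frame a fair coin picks one thread, whose requests all have depth $M$. The other thread requests new addresses. If the chosen thread holds $o$ lines at the start of the frame, it must miss $M-o$ times before it can hit. So the allocator expects at most $M/2$ hits per frame. The best partition gets $M\max(\xi,T-\xi)$ hits, where $\xi$ is binomial with parameters $T$ and $1/2$. The mean of this is $MT/2+\Omega(M\sqrt T)$.
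\end{proof}

\section{Discussion}\label{sec:discussion}
Hits and misses alone suffice to learn a cache partition on any trace, even though every experiment changes the contents of the cache. The results also measure the value of monitoring hardware. Up to logarithmic factors, coming within $\epsilon$ of the best hit-rate takes $M/\epsilon^3$ requests with hit/miss bits, the same number with depth counters, and $M/\epsilon^2$ with shadow tags.

Our aim was to find these limits, and we have not run experiments. The logarithmic factors in Theorem~\ref{thm:main} are large, and the algorithm changes caps between single requests, so it is not yet a hardware design. The model has fully associative LRU partitions and an interleaving that does not depend on the allocator. Other replacement policies, and threads that fall behind when they miss, remain to be studied.

\end{document}
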